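# Competitive Optimality of a Single Safe Feedback for the Bergman Minimal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one feedback law for the Bergman minimal model which keeps plasma glucose at or above a level $\lambda$ for all unannounced meals. On each meal, and over unbounded time, it competes with every causal controller having the same guarantee, even one designed for that meal. If that controller has maximum glucose $\gamma$, then our maximum excursion above $\lambda$ is at most $C(1+\ln(\gamma/\lambda))$ times its own, and our total and long-run mean excursions are at most $C(\gamma/\lambda)^2$ times its own. The constant $C$ is very large, but it does not depend on the meal, the patient or the number of insulin compartments. The logarithm cannot be improved when insulin acts with a delay. An explicit functional of the meal gives the best achievable excursions up to the same factors. We assume known parameters, continuous measurement, no upper limit on insulin delivery and a start from rest at $\lambda$.

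## I. Introduction

People with type one diabetes depend on delivered insulin, which acts slowly and cannot be withdrawn. A fully automatic artificial pancreas has to dose without being told about meals. Glucose absorption may continue or stop at any moment, and the insulin already given must not cause hypoglycaemia in either case. It is natural to ask how well any controller can do under this requirement, and whether one controller can do nearly that well for all meals.

We study these questions for the Bergman minimal model [6], [7], with an arbitrary number of insulin compartments:
$$
\begin{aligned}
\dot x_1&=a_1\,(u(t-d)-x_1),\\
\dot x_i&=a_i\,(x_{i-1}-x_i),\qquad 2\le i\le n,\\
\dot g&=-(x_n+G)\,g+E+r .
\end{aligned}\tag{1}
$$
Here:

- $u\ge0$ is the insulin delivery and $x:=x_n$ is the insulin action;
- $a_i>0$ are inverse time constants and $d\ge0$ is a delay;
- $g$ is the plasma glucose concentration;
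- $E>0$ is the endogenous glucose production and $G\ge0$ is the glucose effectiveness;
- $r\ge0$ is the absorption of glucose from meals.

After rescaling, the model of Townsend and Seron [1] is the case $n=3$, $d=0$.

For a known meal, [1] characterises the rectangular pulse which minimises the maximum of $g$ subject to $g\ge\lambda$, building on [2]. It proposes this limit as a yardstick for artificial pancreas algorithms. A constraint on the total dose is added in [3], which also asks what happens when the basal rate may be lowered. Related limits for known meals are given in [4], [5]. For uncertain meals, [8] constructs a provably safe feedback and [9] evaluates a robust predictive controller by simulation. We know of no earlier bound, valid over unbounded time, which compares one feedback with all safe controllers meal by meal.

We call a causal controller *safe* if $g\ge\lambda$ for every meal. Our main result, Theorem 13, gives a safe feedback whose response $g^*$ satisfies
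$$
\sup_t\,(g^*-\lambda)\le C\left(1+\ln\frac\gamma\lambda\right)(\gamma-\lambda).
$$
Here $\gamma$ is the maximum glucose of any safe controller on the same meal, both start from rest at $\lambda$, and $C$ is an absolute constant. The competitor may use impulses, suspend the pump and be tuned to the meal. Our law uses no model of the meal. With the factor $C(\gamma/\lambda)^2$, the same law competes simultaneously in area under the curve, long-run mean and every convex measure of hyperglycaemic risk. Over a bounded range, such as $\gamma\le10\lambda$, all these factors are absolute constants. Theorem 14 shows that the logarithm is necessary if $d>0$, and that its power $1-1/n$ is necessary if $d=0$.

This kind of guarantee is known as instance optimality [10]. Competitive control [11] instead compares with a controller that knows the future and need only handle that future. No such comparison is possible here. If $r$ is proportional to the action of a bolus, a controller of that kind holds $g\equiv\lambda$, whereas by Theorem 9 a safe one cannot.

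The proof rests on two observations. Firstly, a safe controller can sustain only as much insulin action as it could shed by stopping the pump. This attaches a *braking time* to each size of excursion, and the excursion is governed by the glucose absorbed within one braking time. Secondly, a short alternating train of doses imitates a faster insulin. If the spacing of the train is scheduled on the excursion, its negative terms can be taken out of the basal rate at all scales at once.

Several ingredients are classical. The trains are those of posicast control [12], and their responses are built from exponential B-splines [13]. A bolus followed by a basal reduction is used in [14], insulin on board in [15], and gain scheduling under input constraints in [16]. Our functional of the meal resembles the burst constraints of [17]. Lemma 7 is a variant of the Vitali covering argument.

The constant produced by the proof is about $10^{17}$, and we have not tried to optimise it. The results identify the order of the closed-loop limit uniformly over patients and meals. They do not provide a clinical tuning.

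### Notation

We write $F_+=\max\{F,0\}$, $*$ for convolution, $|J|$ for the length of an interval and $u(J)$ for the insulin delivered in it. The impulse response from $u$ to $x$ is $k$, and $K(t)=\int_0^tk$. Thus $k$ is the probability density of $d+S_1+\dots+S_n$, where the $S_i$ are independent exponential variables with rates $a_i$. As $k$ does not depend on the order of the rates, we take $a_1$ to be the smallest. The maximum of a response is $\gamma=\sup_tg(t)$.

## II. Assumptions and Preliminaries

We assume that the basal rate $\bar u:=E/\lambda-G$ is positive. For $t<0$ the system is at rest, with $u=x_i=\bar u$ and $g=\lambda$. A *meal* is any bounded measurable $r\ge0$ which vanishes for $t<0$, so it may represent infinitely many separate intakes. An *input* is a non-negative locally finite measure, equal to $\bar u\,dt$ for $t<0$. Then $x=k*u$.

Dividing $g$, $E$ and $r$ by $\lambda$, we assume from now on that $\lambda=1$, so that $E=G+\bar u$. Put $y=g-1$, $\ell=\ln g$ and $v=x-\bar u$. Then
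$$
\dot y=-Ey-vg+r,\qquad \dot\ell=-v-E(1-e^{-\ell})+r/g. \tag{2}
$$

**Definition 1 (Safe Controller).** A *controller* assigns an input to each meal, in such a way that meals which agree on $(-\infty,t]$ receive inputs which agree on $(-\infty,t)$. It is *safe* if $g(t)\ge1$ for all $t$ and all meals.

**Definition 2 (Excursion Measure).** For $F\ge0$ vanishing on $t<0$, let $\langle F\rangle$ denote either $\int_0^\infty F$ or $\limsup_{H\to\infty}H^{-1}\int_0^HF$. Fix one of these choices and $s>0$. The corresponding *excursion measure* is
$$
\|F\|=\inf_{\delta\ge0}\left\{\delta+s^{-1}\langle(F-\delta)_+\rangle\right\}.
$$

With the first choice, $\|F\|$ is the mean of $F$ over its worst $s$ minutes. It tends to the essential supremum as $s\to0$, and $s\|F\|\to\int F$ as $s\to\infty$. If $\|F\|\le\|F'\|$ for all $s$, the Hardy–Littlewood–Pólya theorem gives $\int\Phi(F)\le\int\Phi(F')$ for every non-decreasing convex $\Phi$ with $\Phi(0)=0$. See [18] for background. With the second choice and $s=1$, $\|F\|$ is the long-run mean.

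Every excursion measure is monotone, positively homogeneous, subadditive and at most $\sup F$. By Jensen's inequality it does not increase under convolution with a probability density on $[0,\infty)$. Directly from the definition,
$$
\langle(F-A\delta)_+\rangle\le A\langle(F'-\delta)_+\rangle\ \text{ for all }\delta\ge0\quad\Longrightarrow\quad\|F\|\le A\|F'\|. \tag{3}
$$

For $T>0$ put
$$
m(T)=d+\sum_i\min\{T,1/a_i\},\qquad \pi(T)=\prod_i\min\{1,a_iT\}.
$$
Call compartment $i$ *slow* if $a_iT<1$, and let $N(T)$ be the number of slow compartments. Note that $N(T)\,T\le m(T)$.

**Definition 3 (Braking Time).** For a rate $\rho>0$, let $T(\rho)\in(0,1/a_1]$ solve $\bar u\,\pi(T)=\min\{\rho,\bar u\}$, and put $\mu(\rho)=m(T(\rho))$. Let $V$ be the inverse of the increasing function $\rho\mapsto\rho\mu(\rho)$, with $V(0)=0$. The *braking time* at excursion $\delta>0$ is
$$
\tau(\delta)=\min\left\{1/E,\ \mu\big(V(\min\{\delta,1\})\big)\right\}.
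$$

**Definition 4 (Load).** The *load* of a meal $r$ is
$$
z(t)=\sup\Big\{\delta>0:\ \int_{t-\tau(\delta)}^tr\ge\delta\Big\},\qquad \sup\emptyset:=0 .
$$

The function $\tau$ is continuous, non-decreasing and at most $\theta:=d+\sum_i1/a_i$. Hence $z$ is bounded and upper semicontinuous, and the supremum is attained when it is positive. Moreover,
$$
\int_{t-\tau(\delta)}^tr\ge A\ge\delta\quad\Longrightarrow\quad z(t)\ge A. \tag{4}
$$

**Lemma 5 (Scaling).** *For $A\ge1$,*
$$
\mu(A\rho)\le A\mu(\rho),\qquad \sqrt A\,V(\delta)\le V(A\delta)\le AV(\delta),\qquad \tau(A\delta)\le\sqrt A\,\tau(\delta).
$$
*In particular, $\delta/\tau(\delta)$ is strictly increasing.*

*Proof.* If $AT\le1/a_1$ then $\pi(AT)\ge A\pi(T)$. Hence $T(A\rho)\le AT(\rho)$. As $m(AT)\le Am(T)$, the first claim follows. Multiplying $\rho$ by $A$ therefore multiplies $\rho\mu(\rho)$ by a factor in $[A,A^2]$, which gives the second. The third follows from $\mu(V(\delta))=\delta/V(\delta)$. ∎

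Define $c_j(T)\ge0$ and an operator $Q_T$ by
$$
\sum_{j\ge0}(-1)^jc_j(T)X^j=\prod_{i\text{ slow}}\frac{1-e^{-a_iT}X}{1-e^{-a_iT}},\qquad
Q_TF(t)=\sum_{j\ge0}(-1)^jc_j(T)F(t-jT).
$$
Then $c_j(T)=0$ for $j>N(T)$, and $Q_T$ fixes constants. Put $\varphi_T=Q_Tk$.

**Lemma 6 (Pulse Trains).** *Let $T>0$ and $m=m(T)$.*

1. *For $b>0$, $\sum_jb^jc_j(T)\le(2+2b)^{N(T)}/\pi(T)$.*
2. *$\varphi_T$ is a probability density on $[0,\infty)$ with mean at most $m$. If $0\le\beta m\le1/2$, then $\int e^{\beta\sigma}\varphi_T(\sigma)\,d\sigma\le e^{2\beta m}$.*
3. *For $0<\varepsilon\le1$, $K(\varepsilon m)\le\pi(T)(e\varepsilon)^{m/T}$.*

*Proof.* *Part 1.* Put $X=-b$ and use $1-e^{-a_iT}\ge a_iT/2$ for slow $i$.

*Part 2.* The factor of $Q_T$ belonging to a slow compartment turns the density of $S_i$ into its conditional density given $S_i<T$. So $\varphi_T$ is the density of $d+\sum S_i$ with the slow terms conditioned in this way. Each slow term is at most $T$. Every other term has mean $1/a_i\le m$ and exponential moment $(1-\beta/a_i)^{-1}\le e^{2\beta/a_i}$.

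*Part 3.* Chernoff's bound with $\beta=1/(\varepsilon T)$ gives
$$
K(\varepsilon m)\le e^{m/T}e^{-\beta d}\prod_i(1+\beta/a_i)^{-1}.
$$
We have $e^{-\beta d}\le\varepsilon^{d/T}$, and a slow factor is at most $\varepsilon a_iT$. For any other factor, Bernoulli's inequality gives $1+\beta/a_i\ge(1+1/\varepsilon)^{1/(a_iT)}$, so the factor is at most $\varepsilon^{1/(a_iT)}$. The exponents of $\varepsilon$ sum to $m/T$. ∎

The next lemma turns local comparisons into comparisons of all excursion measures.

**Lemma 7 (Covering).** *Let $f,h\ge0$ be measurable and vanish for $t<0$, with $f$ bounded, and let $L>0$. Where $f(t)>0$, put $w_t=L\tau(f(t))$ and $J_t=[t-w_t,t+w_t]$. Suppose that, whenever $f\le2f(t)$ on $J_t$, the mean of $h$ over $J_t$ is at least $f(t)$. Then $\sup f\le2\sup h$, and $\|f\|\le36\|h\|$ for every excursion measure.*

*Proof.* Call $p$ *good* if $f(p)>0$ and $f\le2f(p)$ on $J_p$. Any $p$ with $f(p)>\frac12\sup f$ is good, which proves the first claim.

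If $f(t)>0$ and $t$ is not good, move to a point of $J_t$ at which $f$ is more than twice as large, and repeat. As $f$ is bounded, we reach a good point $p$ after some number $j$ of steps. Then $f(t)\le2^{-j}f(p)$ and $|t-p|\le jw_p$. Thus every $t$ with $f(t)>0$ has a good $p$ with
$$
f(t)\le f(p)\,2^{-|t-p|/w_p}.
$$

Sort the good points into classes $2^{-i-1}\sup f<f(p)\le2^{-i}\sup f$. For $i=0,1,\dots$, select in class $i$ a maximal family whose intervals are disjoint from each other and from those selected earlier. For every good $p$ there is a selected $p'$ with $J_p\cap J_{p'}\ne\emptyset$ and $f(p)\le2f(p')$. By Lemma 5, $w_p\le2w_{p'}$, so $|p-p'|\le3w_{p'}$. It follows that
$$
f\le\sup_{p\text{ selected}}B_p,\qquad B_p(t):=6f(p)\,2^{-|t-p|/(2w_p)} .
$$

Fix $\delta\ge0$. If $f(p)\le2\delta$ then $B_p\le12\delta$. If $f(p)>2\delta$ then
$$
\int B_p\le18f(p)|J_p|\le36\,(f(p)-\delta)|J_p|\le36\int_{J_p}(h-\delta)_+ .
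$$
Summing over the disjoint intervals gives $\int(f-12\delta)_+\le36\int(h-\delta)_+$.

For long-run means, sum only over those $p$ with $J_p\subset(-\infty,H]$. The other selected points satisfy $p>H-L\theta$. The supremum of their $B_p$ is at most $6(\sup f)\,2^{-(H-L\theta-t)_+/(2L\theta)}$, whose integral over $t\le H$ is finite and independent of $H$. So for both choices of $\langle\cdot\rangle$ we have $\langle(f-12\delta)_+\rangle\le36\langle(h-\delta)_+\rangle$, and (3) applies. ∎

## III. Competitive Feedback

We first bound the load by the response of an arbitrary safe controller. We then construct a feedback whose response is bounded by the load, and combine the two bounds.

### A. A Limit for Every Safe Controller

**Lemma 8 (Stopping).** *Let $u$ and $g$ be the input and response of a safe controller, and let $x^t$ be the action of the insulin delivered before time $t$. For all $t$ and $\sigma>0$,*
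$$
\int_t^{t+\sigma}(x^t-\bar u)\le\ell(t), \tag{5}
$$
$$
\int_t^{t+\sigma}\frac rg\le\ell(t+\sigma)+E\int_t^{t+\sigma}\ell+K(\sigma)\,u([t,t+\sigma]). \tag{6}
$$

*Proof.* Consider the meal which equals $r$ up to time $t$ and vanishes afterwards. It receives the same input before $t$, so its insulin action is at least $x^t$. Its response stays at or above $1$. By (2), the logarithm of that response has derivative at most $\bar u-x^t$ after $t$. Integration gives (5).

For the actual meal, (5) gives $\int_t^{t+\sigma}v\le\ell(t)+K(\sigma)u([t,t+\sigma])$. Insert this in the integral of (2), and use $1-e^{-\ell}\le\ell$, to obtain (6). ∎

**Theorem 9 (Lower Bound).** *Let $g$ be the response of a safe controller to a meal $r$. Let $\tilde r$ be a meal with $r/g\le\tilde r\le\Lambda r/g$, where $\Lambda\ge1$, and let $\tilde z$ be its load. Then, with $C_1=5\cdot10^5$,*
$$
\sup\tilde z\le C_1\Lambda^2\sup\ell\qquad\text{and}\qquad\|\tilde z\|\le C_1\Lambda^2\|\ell\|
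$$
*for every excursion measure.*

*Proof.* Fix $t$ with $\delta:=\tilde z(t)>0$. Put $\tau=\tau(\delta)$ and $J=[t-4\tau,t+4\tau]$, and let $\bar\ell$ be the mean of $\ell$ over $J$. Suppose $\tilde z\le2\delta$ on $J$. By Lemma 7 it suffices to prove
$$
\delta\le13000\,\Lambda^2\,\bar\ell. \tag{7}
$$
By the definition of the load, and by (4) applied to eight intervals of length $\tau$,
$$
\int_{t-\tau}^t\frac rg\ge\frac\delta\Lambda,\qquad\int_J\frac rg\le16\delta .
$$
Put $\varepsilon=1/(800\Lambda)$ and $\sigma=\varepsilon\tau$. Integrate (6) over starting times in $[t-\tau-\sigma,t]$ and divide by $\sigma$. Since $E\le1/\tau$, this gives
$$
\frac\delta\Lambda\le8\Big(\frac1\varepsilon+1\Big)\bar\ell+K(\varepsilon\tau)\,U,\qquad U:=u([t-2\tau,t+\tau]). \tag{8}
$$
If $\tau\le d$, then $K(\varepsilon\tau)=0$ and (7) follows. Otherwise choose $T\le T(V(\min\{\delta,1\}))$ with $m(T)=\tau$. By Definition 3,
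$$
\bar u\,\pi(T)\,\tau\le\delta. \tag{9}
$$

We now bound $U$. Let $t_1\in[t-3\tau,t-2\tau]$ and $t_2\in[t+3\tau,t+4\tau]$. By Markov's inequality, at least half of the mass of $\varphi_T$ lies in $[0,2\tau]$. Also $\varphi_T*u=Q_Tx=\bar u+Q_Tv$. As $u\ge0$,
$$
\frac U2\le\int_{t_1}^{t_2}\varphi_T*u\le\bar u\,(t_2-t_1)+\sum_jc_j(T)\,\Big|\int_{t_1-jT}^{t_2-jT}v\,\Big| .
$$
Each interval in the sum lies in $J$, because $jT\le N(T)T\le\tau$. By (2), the absolute value is at most
$$
16\delta+\ell(t_1-jT)+\ell(t_2-jT)+E\int_J\ell .
$$
Averaging over $t_1$ and $t_2$ yields
$$
U\le12\tau\bar u+2\,(16\delta+24\bar\ell)\sum_jc_j(T). \tag{10}
$$

Since $T\le1/a_1$, we have $m(T)/T\ge\max\{1,N(T)\}$. As $4e\varepsilon\le1$, Lemma 6 gives
$$
K(\varepsilon\tau)\le e\varepsilon\,\pi(T),\qquad K(\varepsilon\tau)\sum_jc_j(T)\le(4e\varepsilon)^{m(T)/T}\le4e\varepsilon .
$$
This cancellation is what removes the dependence on $n$ and the $a_i$. Together with (8)–(10), it gives
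$$
\frac\delta\Lambda\le140\,e\varepsilon\,\delta+8\Big(\frac1\varepsilon+1+24e\varepsilon\Big)\bar\ell\le\frac\delta{2\Lambda}+6416\,\Lambda\,\bar\ell ,
$$
which proves (7). ∎

### B. The Feedback Law

Put $\kappa=1/200$. Let $\bar\zeta$ be the largest $\zeta\in(0,\kappa]$ with $E\mu(V(\zeta))\le\kappa$. If there is none, put $\bar\zeta=0$. In that case the law is $u=\bar u$ and the sums below are empty.

Otherwise, for $\nu=0,1,2,\dots$, put
$$
V_\nu=2^{-\nu}V(\bar\zeta),\qquad\mu_\nu=\mu(V_\nu),\qquad T_\nu=10\,T(V_\nu),\qquad\varphi_\nu=\varphi_{T_\nu},
$$
$$
M_\nu=\int_0^\infty e^{E\sigma}\varphi_\nu(\sigma)\,d\sigma,\qquad
\Psi_\nu(t)=\frac1{M_\nu}\int_t^\infty e^{E(\sigma-t)}\varphi_\nu(\sigma)\,d\sigma\quad(t\ge0).
$$
We have $m(T_\nu)\le10\mu_\nu$ and $E\mu_\nu\le\kappa$, so Lemma 6 gives $1\le M_\nu\le e^{20E\mu_\nu}$. The function $\Psi_\nu$ decreases from $1$ to $0$, and
$$
\dot\Psi_\nu=-E\Psi_\nu-\varphi_\nu/M_\nu,\qquad\int_0^\infty\Psi_\nu=\frac{1-1/M_\nu}E\le20\mu_\nu. \tag{11}
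$$

Let $\omega_\nu$ be the triangular function with support $[V_\nu/2,2V_\nu]$ and peak $\omega_\nu(V_\nu)=V_\nu$. For $\rho,\rho'\in[0,V_0]$,
$$
\sum_\nu\omega_\nu(\rho)=\rho,\qquad\sum_\nu|\omega_\nu(\rho)-\omega_\nu(\rho')|\le3|\rho-\rho'|. \tag{12}
$$

The feedback law is
$$
\begin{gathered}
q=g\,e^{-I}-1,\qquad\zeta=\min\{\kappa q_+,\bar\zeta\},\qquad\rho=V(\zeta),\qquad\rho_\nu=\omega_\nu(\rho),\\
I=\sum_\nu\Psi_\nu*\rho_\nu,\qquad u=\bar u+\sum_\nu M_\nu^{-1}Q_{T_\nu}\rho_\nu .
\end{gathered}\tag{13}
$$
Here $I$ is a weighted insulin on board, and $q$ is the part of the excursion not yet covered by it. The requested action $\rho$ is delivered through trains whose spacing grows with $\rho$. By (11),
$$
0\le I\le20\sum_\nu\mu_\nu V_\nu\le40\bar\zeta\le1/5 .
$$

The input in (13) produces $v=\sum_\nu M_\nu^{-1}\varphi_\nu*\rho_\nu\ge0$. By (11) and (12), $\dot I=\rho-EI-v$. The glucose equation is therefore equivalent to
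$$
\dot q=-E(1-I)\,q-(1+q)\rho+E(e^{-I}-1+I)+re^{-I},\qquad q(0)=0. \tag{14}
$$
The closed loop consists of (14) and the equation for $I$ in (13).

**Lemma 10 (Safety).** *For every meal the closed loop has a unique solution, and $q$ is bounded and non-negative. The input is bounded and satisfies $u\ge\bar u/5$. Hence (13) is a safe controller.*

*Proof.* *Part 1: existence and uniqueness.* Fix a continuous $I$ with values in $[0,1/5]$. The right side of (14) is continuous and non-increasing in $q$. It is non-negative for $q\le0$, and at most $-4Eq/5+E+\sup r$ for $q\ge0$. So (14) has a unique solution, which is non-negative and bounded independently of $I$.

Take two such functions $I$ and $I'$. The difference $(1+q)\rho-(1+q')\rho'$ has the sign of $q-q'$ and modulus at least $|\rho-\rho'|$. Hence, for a constant $c$ depending on the data,
$$
\frac d{dt}|q-q'|+|\rho-\rho'|\le c\,|I-I'| .
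$$
By (12) and $0\le\Psi_\nu\le1$, the resulting values of $\sum\Psi_\nu*\rho_\nu$ at time $t$ differ by at most $3c\int_0^t|I-I'|$. Picard iteration gives a unique solution on every bounded interval, and it depends causally on $r$.

*Part 2: $\rho$ falls slowly.* Where $\kappa q<\bar\zeta$ we have $q<1$, so (14) gives $\dot\zeta\ge-E\zeta-2\kappa\rho$. Also $E\zeta=E\mu(\rho)\rho\le\kappa\rho$. Elsewhere $\dot\zeta=0$ almost everywhere. Thus $\dot\zeta\ge-3\kappa\rho$ almost everywhere. While $\rho$ falls from a value $p$ to $p/2$, $\zeta$ falls by at least $p\mu(p)/2$. Such a fall therefore takes time at least $\mu(p)/(6\kappa)$.

*Part 3: positivity of the input.* Fix $t$ and $j\ge1$. Suppose $\nu$ is the least index with $c_j(T_\nu)\rho_\nu(t-jT_\nu)\ne0$. Then $jT_\nu\le m(T_\nu)\le10\mu_\nu$ and $\rho(t-jT_\nu)>V_\nu/2$. By Part 2 and Lemma 5, a fall from $V_\nu/2$ to $V_\nu/4$ takes time at least $\mu_\nu/(12\kappa)>10\mu_\nu$. Hence $\rho\ge V_\nu/4$ on $[t-jT_\nu,t]$. For $\nu'\ge\nu+3$ this interval contains $t-jT_{\nu'}$, so $\rho_{\nu'}(t-jT_{\nu'})=0$. Thus for each $j\ge1$ at most three indices contribute to $u(t)$. For $j=0$ at most two do.

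If $V_\nu\ge\bar u$, then $Q_{T_\nu}$ is the identity. Otherwise we use $\pi(10T)\ge10^{N(10T)}\pi(T)$ and Lemma 6 with $b=4$, which give
$$
c_j(T_\nu)\,V_\nu\le4^{-j}\,V_\nu/\pi(T(V_\nu))=4^{-j}\bar u .
$$
So the series for $u$ converges absolutely and boundedly, which justifies the formula for $v$. Moreover,
$$
u\ge\bar u-3\bar u\sum_{j\text{ odd}}4^{-j}=\bar u/5 .
$$
Finally, $g=(1+q)e^I\ge1$. ∎

**Lemma 11 (Clearance).** *Let $f\ge0$ be bounded and locally absolutely continuous, with $f=0$ for $t\le0$. Suppose that, almost everywhere on $\{f>0\}$,*
$$
\dot f\le r-\frac f{400\,\tau(f)} . \tag{15}
$$
*Then $\|f\|\le8\cdot10^9\,\|z\|$ for every excursion measure, where $z$ is the load of $r$.*

*Proof.* We apply Lemma 7 with $L=1200$ and $h=2\cdot10^8z$. Let $\delta=f(t)>0$ and $\tau=\tau(\delta)$, and suppose $f\le2\delta$ on $J_t$. Put $W=[t-1200\tau,t]$.

We claim that $\int_Wr\ge\delta/2$. This is clear if $f\le\delta/2$ somewhere in $W$, since $\dot f\le r$. Otherwise $f/\tau(f)\ge\delta/(2\tau)$ on $W$. Integrating (15) then gives $-\delta\le\int_Wr-3\delta/2$, which proves the claim.

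Put $\delta'=10^{-8}\delta$ and $\tau'=\tau(\delta')$. By Lemma 5, $10^{-4}\tau\le\tau'\le\tau$. Cover $W$, from its left end, by at most $2.5\cdot10^7$ consecutive intervals of length $\tau'/2$. Those on which $r$ has mass less than $\delta'$ carry at most $\delta/4$ in total, so the others carry at least $\delta/4$. If an interval has mass $A\ge\delta'$, then $z\ge A$ on the following interval of the same length, by (4). These following intervals lie in $J_t$. Hence $\int_{J_t}z\ge\tau'\delta/8$, and the mean of $h$ over $J_t$ is at least $\delta$. ∎

**Theorem 12 (Upper Bound).** *Let $g^*=1+y^*$ be the response of the law (13) to a meal with load $z$. Then, with $C_2=4\cdot10^{10}$,*
$$
\sup y^*\le C_2\sup z\qquad\text{and}\qquad\|y^*\|\le C_2\|z\|
$$
*for every excursion measure.*

*Proof.* *Part 1: insulin on board.* Where $\rho_\nu\ne0$ we have $V_\nu<2\rho$. At such times $\mu_\nu\le2\mu(\rho)$ and $V_\nu\mu_\nu\le4\zeta$. Fix $\delta\ge0$ and split each $\rho_\nu$ into its parts on $\{\zeta\le2\delta\}$ and on $\{\zeta>2\delta\}$.

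The first part vanishes unless $V_\nu\mu_\nu\le8\delta$. The numbers $V_\nu\mu_\nu$ at least halve at each step, so by (11) the first parts contribute at most $320\delta$ to $I$. For any $H$, the contribution of the second parts has integral over $[0,H]$ at most
$$
20\int_{[0,H]\cap\{\zeta>2\delta\}}\sum_\nu\mu_\nu\rho_\nu\le40\int_{[0,H]\cap\{\zeta>2\delta\}}\zeta\le80\int_0^H(\zeta-\delta)_+ .
$$
By (3),
$$
\|I\|\le320\|\zeta\|\le1.6\,\|q\|. \tag{16}
$$

*Part 2: the rate of clearance.* Write $\rho(q)$ for the function of $q$ defined in (13). We claim that, for $f>0$,
$$
\frac{Ef}2+(1+f)\rho(f)\ge\frac f{400\,\tau(f)} . \tag{17}
$$
Put $f_1=\min\{f,1\}$, so that $f/\tau(f)=\max\{Ef,\,(f/f_1)V(f_1)\}$. If $\kappa f_1\le\bar\zeta$, then $\rho(f)\ge V(\kappa f_1)\ge\kappa V(f_1)$, and $1+f\ge f/f_1$. This gives (17). If $\kappa f_1>\bar\zeta$, then $E\mu(V(f_1))>\kappa$ by the choice of $\bar\zeta$. So $\tau(f)\ge\kappa/E$, and the first term of (17) suffices.

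*Part 3: conclusion.* Since $I\le1/5$, we have $e^{-I}-1+I\le I/10$. Thus (14) gives
$$
\dot q\le-Eq/2-(1+q)\rho(q)+EI/10+r .
$$
Let $\dot\xi=-E\xi/2+EI/10$ with $\xi(0)=0$. Then $5\xi$ is the convolution of $I$ with a probability density, so $\|\xi\|\le0.32\|q\|$ by (16).

Put $f=(q-\xi)_+$. As $f\le q$ and $(1+q)\rho(q)$ is non-decreasing, (17) shows that $f$ satisfies (15). Now $\|q\|\le\|f\|+0.32\|q\|$, and $\|q\|$ is finite by Lemma 10. Also $y^*=(1+q)e^I-1\le e^{1/5}(q+I)$. Therefore
$$
\|y^*\|\le e^{1/5}\,\frac{2.6}{0.68}\,\|f\|\le5\|f\|. \tag{18}
$$
Lemma 11 gives the bound for $\|y^*\|$. Letting $s\to0$ gives the bound for the supremum, as $y^*$ is continuous. ∎

### C. Comparison of All Safe Controllers

We state the main result in the original units.

**Theorem 13 (Competitive Optimality).** *There is an absolute constant $C$ with the following property. Take any parameters in (1) with $E/\lambda>G$, and any meal, with the system initially at rest at $\lambda$. Let $g^*$ be the response of the safe law (13). Let $g$ be the response of any safe controller, and suppose $\gamma=\sup g<\infty$. Then:*

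1. $\sup(g^*-\lambda)\le C\,(1+\ln(\gamma/\lambda))\,(\gamma-\lambda)$.
2. *For every excursion measure,* $\|g^*-\lambda\|\le C(\gamma/\lambda)^2\|g-\lambda\|$. *The same bound holds for the area under the excursion and for its long-run mean.*
3. *For every non-decreasing convex $\Phi$ with $\Phi(0)=0$,*
$$
\int_0^\infty\Phi(g^*-\lambda)\le\int_0^\infty\Phi\big(C(\gamma/\lambda)^2(g-\lambda)\big).
$$

*Proof.* Normalise $\lambda=1$ and put $C=4C_1C_2$. Apply Theorem 9 with $\tilde r=r$ and $\Lambda=\gamma$. As $\ell\le y$,
$$
\|z\|\le C_1\gamma^2\|y\|,\qquad\sup z\le C_1\gamma^2(\gamma-1). \tag{19}
$$
With Theorem 12 and the facts following Definition 2, this proves Parts 2 and 3.

For Part 1 it suffices, by Theorem 12, to show that
$$
\sup z\le4C_1(1+\ln\gamma)(\gamma-1). \tag{20}
$$
If $\gamma\le2$, this follows from (19). If $\gamma>2$, apply Theorem 9 with $\tilde r=r/g$ and $\Lambda=1$. The load of $r/g$ is then at most $C_1\ln\gamma$, a number greater than $1$. By (4), $r/g$ has mass at most $C_1\ln\gamma$ on every interval of length $\tau(1)$. So $r$ has mass at most $C_1\gamma\ln\gamma$ on every such interval. Since $\tau(\delta)\le\tau(1)$ for all $\delta$, we get $z\le C_1\gamma\ln\gamma\le2C_1(\gamma-1)\ln\gamma$. ∎

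Inequalities (19) and (20), with Theorem 12, also show that the load determines the best safe performance on each meal, up to the stated factors. The next result shows that the dependence on $\gamma$ in Part 1 cannot in general be removed by any choice of controller.

**Theorem 14 (Sharpness).** *Fix the parameters. Put $\alpha=1$ if $d>0$, and $\alpha=1-1/n$ if $d=0$. There is $c>0$ such that, for every safe controller, there are meals and second safe controllers with arbitrarily large maxima $\gamma'$ for which the maximum $\gamma$ of the first controller satisfies*
$$
\gamma-1\ge c\,(\ln\gamma')^\alpha\,(\gamma'-1).
$$

*Proof.* Let $B$ be large, and put $b=\ln B$ and $H=b/(4E)$. The constants $c_1,c_2,\dots$ in this proof depend only on the parameters.

*Part 1: the meal.* Let $r_0=B$ on $[0,1]$ and $r_0=0$ elsewhere. For the response of the first controller to $r_0$ we have $g(1)\le1+E+B$, and $\dot\ell\le-v$ after time $1$. Hence $\int_1^Hx\le2b+\bar uH=(8E+\bar u)H$. So there is $t_0\in[d+2,H-1]$ with $\int_{t_0}^{t_0+1}x\le c_1$.

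Put $w=\min\{d,1\}$ if $d>0$, and $w=b^{-1/n}$ if $d=0$. Let $r$ be $r_0$ plus a pulse of height $B^2/w$ on $(t_0,t_0+w]$.

*Part 2: the first controller.* Its input before $t_0$ is unchanged, and contributes at most $c_1$ to $\int_{t_0}^{t_0+w}x$. If $d>0$, later insulin contributes nothing.

If $d=0$, use (5) with $t=t_0+w$ and $\sigma=1$. Here $\ell(t)\le3b$, and $K(\cdot+1)-K(\cdot)$ has a positive minimum on $[0,1]$. So $u([t_0,t_0+w))\le c_2b$. This insulin contributes at most $c_2bK(w)\le c_2bw^n\prod a_i$, which is a constant.

In both cases $\int_{t_0}^{t_0+w}(G+x)\le c_3$. Therefore $\gamma\ge g(t_0+w)\ge e^{-c_3}B^2$.

*Part 3: the second controller.* It delivers $\bar u$ until $t_1=t_0-d-1$. If $g(t_1)<\sqrt B$, it continues to do so. Otherwise it delivers an impulse $b/4$ at $t_1$ and the rate $\bar u/2$ afterwards, so that
$$
x(t_1+\sigma)=\bar u-\tfrac12\bar uK(\sigma)+\tfrac14b\,k(\sigma).
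$$
As $k$ decays exponentially, $x\le\bar u$ for $\sigma\ge\sigma_0$, where $\sigma_0=O(\ln b)$. Until then $\dot\ell\ge-(G+x)$ gives $\ell\ge b/2-b/4-E\sigma_0\ge0$. Afterwards $v\le0$, so $g\ge1$ persists. This holds for every meal, so the controller is safe.

For the meal $r$ we have $y(t_1)\ge B(1-e^{-E})E^{-1}e^{-EH}\ge\sqrt B$. So the impulse is delivered and $\gamma'\ge\sqrt B$. At all times $G+x\ge E/2$, so $g$ decreases whenever $g>2$ and $r=0$. In particular $g\le B+2$ before $t_0$. During the second pulse $x\ge c_4b$. Hence $\gamma'\le c_5B^2/(wb)$.

It follows that $(\gamma-1)/(\gamma'-1)\ge c_6wb$. Since $\ln\gamma'\le3b$, the claim follows. ∎

## IV. The Limit for Sustained Meals

For a constant rate of absorption the load can be evaluated in closed form.

**Corollary 15.** *Let $r(t)=\rho>0$ for $t\ge0$, and suppose that $\delta^*:=\rho\min\{1/E,\mu(\rho)\}\le1$. Then the infimum of $\gamma-1$ over all safe controllers lies in $[\delta^*/(4C_1),\,C_2\delta^*]$. If $d=0$ and $\rho$ is sufficiently small, then*
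$$
\delta^*=n\,\rho^{1+1/n}\,(\bar u\,a_1\cdots a_n)^{-1/n}.
$$

*Proof.* The function $\delta/\tau(\delta)$ is strictly increasing and equals $\max\{E\delta,V(\delta)\}$ for $\delta\le1$. It takes the value $\rho$ at $\delta^*$, so $\sup z=\delta^*$. The upper bound is Theorem 12. The lower bound follows from (19) if $\gamma\le2$, and is trivial otherwise. For $d=0$ and small $\rho$ all compartments are slow, so $\mu(\rho)=n(\rho/(\bar u\prod a_i))^{1/n}<1/E$. ∎

For the model of [1], the best safe excursion is thus of order $\rho^{4/3}$ as $\rho\to0$. Bounded gain cannot achieve this. Suppose $u(t)-\bar u\le L\sup_{t'\le t}y(t')$ and $\gamma\le2$. Then (2) gives $\dot y\ge\rho-(E+2L)(\gamma-1)$ for $t>0$, so $\gamma-1\ge\rho/(E+2L)$.

**Remark 16.** The time $\mu(\rho)$ can be read from the action curve of the insulin. With $p=\min\{\rho/\bar u,1\}$,
$$
K(\mu(\rho)/6)\le p/2\le K(4\mu(\rho)).
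$$
The first inequality is Part 3 of Lemma 6. For the second, put $T=T(\rho)$. The event on which $\varphi_{2T}$ is conditioned has probability at least $2^{-N(2T)}\pi(2T)\ge\pi(T)=p$. So $k\ge p\,\varphi_{2T}$, and Markov's inequality applies. For rates small compared with $\bar u$, the limit therefore depends on the insulin kinetics through the onset of action.

### Numerical Example

Take the parameters used in [1]: rates $0.0101$, $0.025$ and $0.025\ \mathrm{min}^{-1}$, $G=0.0023\ \mathrm{min}^{-1}$, production $1\ \mathrm{mg\,dl^{-1}min^{-1}}$ and $\lambda=72\ \mathrm{mg\,dl^{-1}}$. After normalisation, $E=1/72$ and $\bar u\approx0.0116$. Definition 3 gives
$$
\tau(\delta)\approx\min\{72,\ 139\,\delta^{1/4}\}\ \text{minutes}.
$$
The two branches meet at an excursion of about $5\ \mathrm{mg\,dl^{-1}}$. Above that level the braking time is set by the clearance at basal insulin, so for this patient the order of the limit is that of basal insulin alone. If all three time constants were $5$ minutes, the braking time would be at most $15$ minutes at every level. These figures describe the load only, since $C_1$ and $C_2$ are too large to turn them into useful bounds on glucose.

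## V. Application to Other Models

We first allow sensor error. Suppose the controller reads $g-\eta$, where $\eta$ is measurable and $0\le\eta(t)\le\bar\eta$. A two-sided bounded error takes this form after its bound is subtracted. For a gain $L>0$, apply (13) to the estimate $\hat g$ given by
$$
\dot{\hat g}=-(x+G)\hat g+E+\hat r,\qquad\hat r=L(g-\eta-\hat g)_+,\qquad\hat g(0)=1 .
$$

**Proposition 17.** *This law is safe, and its response satisfies $\|y\|\le C_2\|z\|+6(\bar\eta+\sup r/L)$ for every excursion measure.*

*Proof.* For existence and uniqueness, repeat Part 1 of the proof of Lemma 10 with the pair $(I,P)$ as unknown, where $P(t)=\int_0^tv$. On bounded intervals $g$ depends causally and in a Lipschitz manner on $P$. The term $\hat r$ is non-increasing in $q$, and is Lipschitz in $g$ and $I$. Like $I$, the function $P$ is a sum of convolutions of the $\rho_\nu$ with kernels taking values in $[0,1]$. So the same iteration converges.

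The estimate $\hat g$ is the response of (13) to the meal $\hat r$. Thus $u\ge0$ and $\hat g\ge1$. The error $\Delta=g-\hat g$ satisfies
$$
\dot\Delta=-(x+G)\Delta+r-L(\Delta-\eta)_+ .
$$
Hence $0\le\Delta\le\eta':=\bar\eta+\sup r/L$, which proves safety. It also follows that $\hat r\le r-\dot\Delta$.

Let $f$ be the function in the proof of Theorem 12, for the meal $\hat r$. Then $\tilde f=(f+\Delta-\eta')_+$ is at most $f$ and satisfies (15) with the true meal $r$. As $f\le\tilde f+\eta'$, (18) gives $\|y\|\le5\|\tilde f\|+6\eta'$. Now apply Lemma 11. ∎

Next consider the linear model
$$
\dot y=-Ey-v+r,\qquad v=k*u-\bar u,\qquad u\ge0, \tag{21}
$$
where $E\ge0$ and $\bar u>0$ are arbitrary and the system is initially at rest. Safety now means $y\ge0$. The case $E=0$, $n=2$, $d=0$ is the glucose–insulin part of the Magdelaine model [19], [3].

**Proposition 18.** *For (21) there is a safe feedback whose response $y^*$ satisfies $\sup y^*\le C\sup y$ and $\|y^*\|\le C\|y\|$ for every meal, every safe response $y$ and every excursion measure. The constant $C$ is absolute.*

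*Proof.* Put $\tau(\delta)=\min\{1/E,\mu(V(\delta))\}$, with $1/0=\infty$. The proofs of Lemmas 5, 7 and 11 are unchanged. Those of Lemma 8 and Theorem 9 apply with $\ell$ replaced by $y$, $r/g$ by $r$, and $\Lambda=1$. So $\|z\|\le C_1\|y\|$ and $\sup z\le C_1\sup y$.

In the law, drop the restriction $\zeta\le\kappa$ from the definition of $\bar\zeta$. If this makes $\bar\zeta$ infinite, use $V_\nu=2^{-\nu}$ for $\nu\in\mathbb Z$. Put $q=y-I$. When $E=0$ the bound in (11) still holds, as $\int\Psi_\nu$ is then the mean of $\varphi_\nu$.

Equation (14) becomes $\dot q=-Eq-\rho+r$, which has a unique non-negative solution. It is bounded, since either $E>0$ or $\rho\ge\kappa q/\theta$. Also $\dot\zeta\ge-2\kappa\rho$, so Parts 2 and 3 of the proof of Lemma 10 give $u\ge\bar u/5$. Thus $y^*=q+I\ge0$.

The proof of (16) is unchanged. As in the proof of (17), either $\rho\ge\kappa V(q)$ or $\tau(q)\ge\kappa/E$, so $q$ satisfies (15). Lemma 11 gives $\|y^*\|\le2.6\|q\|\le C_2\|z\|$, and the bound for the supremum follows as $s\to0$. ∎

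## VI. Conclusions and Further Work

For the Bergman minimal model with known parameters, started from rest at $\lambda$, the load of a meal determines what safe feedback can achieve, up to factors depending only on $\gamma/\lambda$. One explicit law attains this limit, up to the same factors, for all meals and all excursion measures at once. For the maximum the factor is logarithmic, and this is sharp in the presence of a delay. For the linear models (21) it is an absolute constant.

The main open problem is the size of the best constant, on which the practical value of the law depends. We also do not know the correct dependence on $\gamma/\lambda$ for measures other than the maximum, or the correct power of the logarithm when $d=0$.

Our notion of safety guards against absorption which stops abruptly. It would be of interest to know whether one law remains competitive when a gut model or a partial announcement guarantees some future absorption, when insulin sensitivity is uncertain, or when insulin acts through several parallel channels.
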